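# A Short Proof of the Denoising Bound for Piecewise-Constant High-Dimensional Regression Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Madrid Padilla, Yu and Rinaldo (2022) bounded the error of least squares under a total variation constraint, for piecewise-constant coefficients and a design obeying a restricted isometry condition. We give a short, self-contained proof of their theorem. The error vector is cut along its level sets into indicators of intervals. This reduces the theorem to a union bound and an elementary inequality about a single interval. No projection, pseudo-inverse, dual certificate or entropy estimate is needed. The argument gives explicit constants and also covers arbitrarily spaced change points.

## 1 INTRODUCTION

Linear regression with more coefficients than observations is feasible only under structural assumptions (e.g. Bühlmann and van de Geer, 2011). When the covariates have a natural order, as wavelengths and dates do, one often assumes that most neighbouring coefficients are equal. The model is then

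$$y = Ax^* + \epsilon, \tag{1}$$

with a known design $A \in \mathbb{R}^{n \times p}$, noise $\epsilon \in \mathbb{R}^n$ and a vector $x^* \in \mathbb{R}^p$ made of $s+1$ constant segments. The standard estimators penalise or constrain the total variation (Rudin et al., 1992; Tibshirani et al., 2005).

For the identity design, several methods give squared errors of order $s+1$, up to logarithmic factors. They include weighted compatibility factors (Dalalyan et al., 2017), lower interpolants (Lin et al., 2017), tangent cones with metric entropy (Guntuboyina et al., 2020) and interpolating vectors (Ortelli and van de Geer, 2021). The most elementary arguments bound each coordinate of the penalised estimator (Zhang, 2019; Zhang and Chatterjee, 2022; Chatterjee, 2024), and have recently been carried to other graphs through level sets (Chatterjee and Ghoshal, 2026; Zhang, 2026). These arguments need a loss that separates over the coordinates of $x$, which a general design does not provide. For recovery from Gaussian measurements, Genzel et al. (2020) use a signal-dependent Haar basis.

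Our subject is the main result of Wang et al. (2022), their Theorem 1, which treats the constrained estimator with a general design. The only proof we know is the original one. It enlarges the set of change points to a nearly regular grid and splits the error by an orthogonal projection. It then controls two Gaussian maxima, one of which involves the columns of a pseudo-inverse of the restricted difference operator. Its central estimate, a bound on the effective sparsity, is imported from Ortelli and van de Geer (2021), who obtain it by constructing an interpolating vector.

This paper offers the following.

- We prove the theorem without any of these constructions. Their place is taken by Lemma 2, which comes down to checking one inequality for three kinds of interval. The only probabilistic input is the Gaussian tail bound.
- The resulting inequality, (4) below, is somewhat stronger than the original. It needs no spacing condition, and it is linear rather than quadratic in the excess of the tuning parameter.

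Several ingredients are borrowed. Slicing along level sets is the discrete coarea formula (Fleming and Rishel, 1960; see also Bach, 2011). The union bound over intervals, the inverse square root of the distance to a change point, and the ensuing harmonic sum all appear in Zhang (2019). Sorting intervals by the position of their ends parallels the constants $C_{I,J}$ of Chatterjee (2024). The functional $g$ below is the usual one in compatibility conditions, and the separate treatment of errors of constant size follows Wang et al. (2022). What we add is inequality (8), together with the observation that slicing extends it from intervals to arbitrary vectors. This step involves neither the design nor the optimality conditions.

### 1.1 Notation and Problem Setup

Write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$- and $\ell_1$-norms, and put $(Dv)_j = v_j - v_{j+1}$ for $1 \le j \le p-1$. An *interval* is a set $J = \{a+1, \ldots, b\}$ with integers $0 \le a < b \le p$. We call $a$ and $b$ its *ends* and write $\mathbf{1}_J \in \mathbb{R}^p$ for its indicator.

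**Model 1.** In (1), $p \ge 2$, the matrix $A$ is fixed and $\epsilon \sim \mathcal{N}(0, \sigma^2 I_n)$ with $\sigma > 0$. The support of $Dx^*$ is $S = \{t_1 < \cdots < t_s\}$. With $t_0 = 0$ and $t_{s+1} = p$, put
$$\Delta = \min_{0 \le k \le s} (t_{k+1} - t_k) \qquad \text{and} \qquad V^* = \|Dx^*\|_1.$$

## 2 DENOISING

### 2.1 A Constrained Estimator

For a tuning parameter $V$, let

$$\hat{x} \in \operatorname*{arg\,min}_{x \in \mathbb{R}^p} \left\{ \|y - Ax\|^2 : \|Dx\|_1 \le V \right\}. \tag{2}$$

The assumption on the design is the following.

**Definition 1** (Restricted isometry condition, RIC; Wang et al., 2022). Put $\mathcal{X}(t) = \{v \in \mathbb{R}^p : \|v\| = 1,\ \|Dv\|_1 \le t\}$. Given $\eta_1, \eta_2 > 0$ and non-negative increasing functions $\rho_1, \rho_2$, the $(\eta_1, \eta_2, \rho_1, \rho_2, t)$-RIC requires that

$$1 - \eta_1 - \sqrt{\rho_1(t)} \le \|Av\| \le 1 + \eta_2 + \sqrt{\rho_2(t)} \quad \text{for every } v \in \mathcal{X}(t). \tag{3}$$

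**Theorem 1.** *Under Model 1, let $V \ge V^*$ and let $A$ satisfy the $(\eta_1, \eta_2, \rho_1, \rho_2, V)$-RIC with $L = 1 - \eta_1 - \sqrt{\rho_1(V)} > 0$. Let $U$ be any upper bound for $\|Av\|$ on $\mathcal{X}(V \wedge 2)$, for instance $U = 1 + \eta_2 + \sqrt{\rho_2(V)}$. Put*
$$\theta = \frac{U \sigma \sqrt{6 \log(p \vee n)}}{L^2}, \qquad W = \frac{p}{\Delta} + 2(s+1) \log(e\Delta).$$
*With probability at least $1 - 2(p \vee n)^{-1}$, every minimiser in (2) satisfies*

$$\|\hat{x} - x^*\|^2 \le \max\left\{ 4,\ 36\theta^2 W + 2\theta \sqrt{\Delta}\,(V - V^*) \right\}. \tag{4}$$

*If moreover $\Delta \ge c_0 p/(s+1)$ with $c_0 > 0$, then on the same event*

$$\|\hat{x} - x^*\|^2 \le C\sigma^2 \log(p \vee n) \left\{ (s+1) \log \frac{ep}{s+1} + (V - V^*)^2 \frac{p}{s+1} \right\}, \tag{5}$$

*where $C = 216(2 + c_0^{-1}) U^2 L^{-4} + 6\sigma^{-2}$.*

**Remark 1** (Relation to the published statement). Inequality (5) is Theorem 1 of Wang et al. (2022), with the same estimator, spacing condition and probability. Their statement needs care in three places, and Section B.2 gives a counterexample to the unqualified reading of each.

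(a) Their hypothesis is printed as $1 - \eta_1 - \rho_1(2V) > c_1$, whereas their proof uses $1 - \eta_1 - \sqrt{\rho_1(2V)} > c_1$. The latter implies $L > c_1$.

(b) They leave $C$ unspecified. Their proof absorbs an additive constant in its Cases 1 and 2.2, so their $C$, like ours, depends on a lower bound for $\sigma$.

(c) They write $s \log\{p/(s+1)\}$ where we write $(s+1) \log\{ep/(s+1)\}$. The two agree up to a constant factor when $s \ge 1$ and $p/(s+1)$ is bounded away from one. The printed expression is too small when $s = 0$ or $s$ is very close to $p$.

The idea of the proof is as follows. The error $h = \hat{x} - x^*$ is a combination of interval indicators with no cancellation, either in $h$ or in $Dh$. Each interval $J$ collects noise of order $\sqrt{|J|}$. If $J$ is long, or shares an end with a segment of $x^*$, this noise is charged to a weighted $\ell_1$-norm of $h$. Any other interval creates two jumps outside $S$, so it can be charged to the total variation constraint.

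Wang et al. (2022) also remark that dropping the spacing condition inflates their bound by $\Delta_{\max}/\Delta$, where $\Delta_{\max}$ is the largest segment length. This too follows from (4), because $p/\Delta \le (s+1)\Delta_{\max}/\Delta$ and $\Delta \le p/(s+1)$.

### 2.2 The Restricted Isometry Condition

The original argument invokes (3) at radii including $t = 4$ and $t = 2V$, although the theorem assumes it at $t = V$. Our proof needs only the stated radius. The lower inequality is applied once, to the error vector. The upper inequality is used only to bound $\|A\mathbf{1}_J\|$.

When $V \ge 2$, we have $\|A\mathbf{1}_J\| \le U\sqrt{|J|}$ at once, since $\mathbf{1}_J/\sqrt{|J|} \in \mathcal{X}(2)$. Lemma 3 is a convexity observation that covers smaller $V$ as well. The number $4$ in (4) accounts for errors whose direction lies outside $\mathcal{X}(V)$, where (3) gives no lower bound.

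## 3 CONCLUSIONS

The denoising bound for a general design follows from an inequality about one interval, summed over the level sets of the error. Since only a tail bound is used, the proof applies unchanged to independent centred sub-Gaussian errors with variance proxy $\sigma^2$. As in Wang et al. (2022), the union bound costs a factor $\log(p \vee n)$, which the heavier methods of Guntuboyina et al. (2020) avoid for the identity design.

---

# Supplementary Material

## A ADDITIONAL NOTATION

For a vector $v$, let $|v|$ be the vector of absolute values of its entries. Put $T = S \cup \{0, p\}$ and
$$g(v) = \sum_{j \notin S} |(Dv)_j| - \sum_{j \in S} |(Dv)_j|.$$
Thus each end of an interval $J$ contributes $+1$ to $g(\mathbf{1}_J)$ if it lies outside $T$, and $0$ or $-1$ if it lies in $T$. Sums over $J$ run over all intervals.

## B PROOFS OF THE RESULTS IN SECTION 2

### B.1 Proof of Theorem 1

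**Lemma 2.** *Every $h \in \mathbb{R}^p$ can be written as $h = \sum_J c_J \mathbf{1}_J$ with*

$$\sum_J |c_J| \, \|D\mathbf{1}_J\|_1 = \|Dh\|_1 \quad \text{and} \quad \sum_J |c_J| \sqrt{|J|} \le 2\sqrt{W}\,\|h\| + \tfrac{1}{2}\sqrt{\Delta}\, g(h). \tag{6}$$

*Proof.* For $u \ne 0$ let $E_u = \{i : h_i/u > 1\}$, so that $h = \int_{\mathbb{R}} \operatorname{sign}(u) \mathbf{1}_{E_u}\, du$. Splitting each $E_u$ into its maximal intervals gives $h = \sum_J c_J \mathbf{1}_J$. A given $J$ occurs for only one sign of $u$, so $|c_J|$ is the measure of the set of levels at which it occurs.

Discard the finitely many levels $u = h_i$. An index $i$ lies in one of the maximal intervals of $E_u$ exactly when $u$ is between $0$ and $h_i$. A point $j \in \{1, \ldots, p-1\}$ is an end of one of them exactly when $u$ is between $h_j$ and $h_{j+1}$. In both cases that interval is unique. Integrating over $u$ gives

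$$\sum_J |c_J| \, \mathbf{1}_J = |h| \qquad \text{and} \qquad \sum_J |c_J| \, |D\mathbf{1}_J| = |Dh|. \tag{7}$$

The second identity yields the first claim in (6), and also $\sum_J |c_J| \, g(\mathbf{1}_J) = g(h)$.

For $t_k < i \le t_{k+1}$, put $d_i = \min\{i - t_k,\ t_{k+1} + 1 - i,\ \Delta\}$. We claim that every interval satisfies

$$\sqrt{|J|} \le 2 \sum_{i \in J} d_i^{-1/2} + \tfrac{1}{2}\sqrt{\Delta}\, g(\mathbf{1}_J). \tag{8}$$

- Suppose $|J| \ge \Delta$. Since $d_i \le \Delta$ and $g(\mathbf{1}_J) \ge -2$, the right side is at least $2|J|/\sqrt{\Delta} - \sqrt{\Delta} \ge \sqrt{|J|}$.
- Suppose $|J| < \Delta$ and neither end is in $T$. Then $g(\mathbf{1}_J) = 2$, so the right side is at least $\sqrt{\Delta}$.
- Suppose $|J| < \Delta$ and one end is in $T$. The other end is then outside $T$, so $g(\mathbf{1}_J) \ge 0$. Also $d_i \le |J|$ for $i \in J$, so the right side is at least $2\sqrt{|J|}$.

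Multiply (8) by $|c_J|$, sum over $J$ and use (7) to get
$$\sum_J |c_J| \sqrt{|J|} \le 2 \sum_{i=1}^p d_i^{-1/2} |h_i| + \tfrac{1}{2}\sqrt{\Delta}\, g(h).$$
In each of the $s+1$ segments, $d_i$ takes each value $r < \Delta$ at most twice. Hence
$$\sum_{i=1}^p \frac{1}{d_i} \le \frac{p}{\Delta} + 2(s+1) \sum_{r=1}^{\Delta - 1} \frac{1}{r} \le W,$$
and the Cauchy–Schwarz inequality gives the second claim in (6). ∎

**Lemma 3.** *If $V > 0$, every interval satisfies $\|A\mathbf{1}_J\| \le U\big(\sqrt{|J|} + \|D\mathbf{1}_J\|_1/V\big)$.*

*Proof.* The vector $v = \mathbf{1}_J \big/ \big(\sqrt{|J|} + \|D\mathbf{1}_J\|_1/V\big)$ has $\|v\| \le 1$ and $\|Dv\|_1 \le V \wedge 2$. Moving from $v$ in the directions $\pm(1, \ldots, 1)^\top$ until we reach the unit sphere does not change $Dv$. So $v$ is a convex combination of two points of $\mathcal{X}(V \wedge 2)$, and $\|Av\| \le U$. ∎

*Proof of Theorem 1.* Put $\tau = \sigma\sqrt{6\log(p \vee n)}$. There are at most $p^2$ intervals, and $\epsilon^\top A\mathbf{1}_J \sim \mathcal{N}(0, \sigma^2\|A\mathbf{1}_J\|^2)$. By the Gaussian tail bound, the event
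$$\Omega = \left\{ |\epsilon^\top A\mathbf{1}_J| \le \tau \|A\mathbf{1}_J\| \text{ for all } J \right\}$$
fails with probability at most $2p^2 (p \vee n)^{-3} \le 2(p \vee n)^{-1}$. We work on $\Omega$.

Let $h = \hat{x} - x^*$. Since $Dx^*$ is supported on $S$, the triangle inequality gives

$$\|Dh\|_1 \le 2V \qquad \text{and} \qquad g(h) \le \|D\hat{x}\|_1 - \|Dx^*\|_1 \le V - V^*. \tag{9}$$

If $\|Dh\|_1 > V\|h\|$, then $\|h\| < 2$ and (4) holds. Assume therefore that $\|Dh\|_1 \le V\|h\|$, so that $\|Ah\| \ge L\|h\|$ by (3). Since $x^*$ is feasible in (2), we also have $\|Ah\|^2 \le 2\epsilon^\top Ah$. Decomposing $h$ as in Lemma 2,

$$
\begin{aligned}
L^2\|h\|^2 \le 2\epsilon^\top Ah
&\le 2\tau \sum_J |c_J| \, \|A\mathbf{1}_J\| && \text{on } \Omega \\
&\le 2\tau U \left\{ 2\sqrt{W}\,\|h\| + \tfrac{1}{2}\sqrt{\Delta}\, g(h) + \|Dh\|_1/V \right\} && \text{by Lemma 3 and (6)} \\
&\le \tau U \left\{ 6\sqrt{W}\,\|h\| + \sqrt{\Delta}\,(V - V^*) \right\}.
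\end{aligned}
$$

The last line uses (9) and $\|Dh\|_1/V \le \|h\| \le \sqrt{W}\,\|h\|$. (If $V = 0$, then $h$ is constant and only $J = \{1, \ldots, p\}$ occurs. This interval has $\|A\mathbf{1}_J\| \le U\sqrt{p}$, so the term $\|Dh\|_1/V$ is simply omitted.)

Now divide by $L^2$ and recall that $\theta = \tau U/L^2$. The inequality $6\theta\sqrt{W}\,\|h\| \le \|h\|^2/2 + 18\theta^2 W$ then gives (4).

It remains to deduce (5). Since $2a \le 1 + a^2$, the right side of (4) is at most
$$4 + 36\theta^2 W + \theta^2 \Delta (V - V^*)^2.$$
We have $4 \le 6\log(p \vee n)$ and $\Delta \le p/(s+1)$. The spacing condition gives $W \le (2 + c_0^{-1})(s+1)\log\{ep/(s+1)\}$. Substituting these three bounds yields (5). ∎

### B.2 Examples for Remark 1

These examples concern only the wording of the published statement and play no part in the proof.

**(a) The square root.** Take $\eta_1 = 1/2$ and $\rho_1 \equiv 1/4$, so that $1 - \eta_1 - \rho_1(2V) = 1/4$. The matrix $A = 0$ satisfies (3). Every feasible vector then solves (2), and the error is unbounded.

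**(b) The dependence on $\sigma$.** Take $n = p = 64$, $x^* = \mathbf{1}_{\{33, \ldots, 64\}}$ and $V = 2$. With $z_i = (-1)^i/8$ and $0 < \sigma < 1$, let $A = I_p - (1 - \sqrt{\sigma})zz^\top$. Pairing adjacent coordinates shows that $|z^\top v| \le \|Dv\|_1/8$. Hence $3/4 \le \|Av\|^2 \le 1$ on all of $\mathcal{X}(2V)$, for every $\sigma$.

As $\sigma \to 0$, $A^{-1}\epsilon \to 0$ in probability. Since $V^* = 1 < V$, the vector $x^* + A^{-1}\epsilon$ is feasible with probability tending to one, and it is then the unique minimiser. As $z^\top A^{-1}\epsilon \sim \mathcal{N}(0, \sigma)$, it follows that $\|\hat{x} - x^*\|^2/\sigma^2 \to \infty$ in probability. So no constant depending only on $c_0$ and the RIC parameters works for all $\sigma$.

**(c) Extreme values of $s$.** Take $A = I_p$ and $V = V^*$. If $s = 0$, the printed bound is zero, while every entry of $\hat{x} - x^*$ equals the average of the noise.

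For $s \ge 1$, let $M$ be the $s$-dimensional space of vectors $v$ such that $Dv$ is supported on $S$ and $\sum_{j \in S} \operatorname{sign}\{(Dx^*)_j\}(Dv)_j = 0$. Projection onto a convex set is non-expansive, so $\|\hat{x} - x^*\| \le \|\epsilon\|$. If every jump of $x^*$ exceeds $2\|\epsilon\|$ in size, then $D\hat{x}$ and $Dx^*$ have the same signs on $S$, and small moves from $\hat{x}$ along $M$ remain feasible. Therefore $y - \hat{x} \perp M$.

It follows that $\|\hat{x} - x^*\|^2$ is at least the squared norm of the projection of $\epsilon$ onto $M$, which is distributed as $\sigma^2\chi^2_s$. For $s = p - 2$ and sufficiently large jumps, this is of order $\sigma^2 p$ with high probability, whereas the printed bound is at most $C\sigma^2 \log p$.
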